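\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sign}{sign}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\realspos}{\reals_{\geq 0}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sqm}[1]{(#1)^{\boldsymbol{2}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Convergence to Optimal Designs]{Convergence of the Log-determinant Gradient Flow Algorithm for Optimal Designs by Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A D-optimal design on a finite set is a probability vector maximizing the determinant of the information matrix. Piazzon proposed to compute such designs by integrating a gradient flow with the backward Euler scheme and Newton's method. We give a short, elementary proof that this algorithm converges. It rests on one Lyapunov function and a ratio test, and it uses neither the {\L}ojasiewicz inequality nor uniqueness of the optimal design. The stopping criterion for Newton's method plays no role: any positive number of iterations per time step is enough.
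\end{abstract}

\keywords{optimal design, gradient flow, Newton's method, relative entropy}

\maketitle

\section{Introduction}
\subsection{Optimal designs and gradient flows}
Let $X=\{x_1,\dots,x_M\}$ be a finite set, and let $\phi_1,\dots,\phi_N$ be linearly independent real functions on $X$. These data are fixed throughout. Suppose that the coefficients of a linear combination of the $\phi_j$ are to be estimated by least squares, and that a fraction $w_i$ of the observations is taken at $x_i$. For independent errors of equal variance, the covariance of the estimator is proportional to the inverse of the \emph{information matrix}
$$G(w):=\sum_{i=1}^M w_i\,v_iv_i^t,\qquad v_i:=(\phi_1(x_i),\dots,\phi_N(x_i))^t.$$
A probability vector $w^*$ is a \emph{D-optimal design} if it maximizes $\det G$ among all probability vectors. Given $S\subseteq\{1,\dots,M\}$, we call $w^*$ \emph{D-optimal on $S$} if it is a maximizer among the probability vectors supported in $S$. Optimal designs usually have many vanishing weights, and they need not be unique. For the general theory see \cite{KiWo60,Pu93}, and for the classical multiplicative algorithm see \cite{SiTiTo78,Yu10}.

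Piazzon \cite{Pi22} writes $w_i=z_i^2$, which turns the design problem into the unconstrained minimization of a non-convex function $F(z)$. He integrates $\dot z=-\nabla F(z)$ by the backward Euler scheme with time step $\tau$, and solves each implicit equation by Newton's method up to a tolerance $\epsilon$. His main result, \cite[Theorem 4]{Pi22}, states that for small $\tau$ and $\epsilon$ the whole sequence of iterates converges, and that the limit gives a D-optimal design.

The proof in \cite{Pi22} has three stages: a consistency theorem for the exact scheme, a stability estimate comparing exact and truncated steps, and a second convergence argument for the truncated scheme. The same plan is followed for an optimal transport problem in \cite{PiFaPu23}. One further ingredient is needed, because in \cite{Pi22} the Cauchy property of the iterates is inferred from $\sum_k|z^{k+1}-z^k|^2<\infty$, which is not sufficient (consider $z^k=\sin\log k$). The standard remedy is the {\L}ojasiewicz inequality for real analytic functions, followed by a finite length argument \cite{AbMaAn05,MePi10}; see \cite{ChSo26} for a recent version adapted to positivity constraints. That route depends on a deep theorem of real analytic geometry.

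Relative entropy offers another route. It is a classical Lyapunov function for flows of the present type \cite{AlBoBr04}. It is also used for the entropy-like proximal methods of \cite{IuSvTe94,Te97}, a family to which the \emph{exact} backward Euler step belongs when it is written in the variable $w$. The closest recent work is that of Bhaya, Mirandola and Mayrink Verdun \cite[Section 5]{BhMiMa26}, who use relative entropy, together with the decrease of the objective, to prove convergence of the \emph{explicit} Euler scheme in squared variables. The device of centering the entropy at a cluster point, so as to trap the orbit near it, comes from population dynamics; see \cite{LoAk83} and \cite[Chapter 3]{Ho22}.

\subsection{Our contribution}
We show that these ideas apply directly to the truncated Newton steps of \cite{Pi22}. The observation that makes this possible is that, for small $\tau$, \emph{every} Newton iterate $y$ computed from the current point $z$ satisfies
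$$|y-z|^2+|y-z+\tau\nabla F(y)|\leq F(z)-F(y).$$
Thus the decrease of $F$ pays for the error left in the implicit equation. If $H$ is the relative entropy centered at a cluster point, then $H+F$ cannot increase near that point, and the whole sequence converges to it. Optimality follows by looking at the ratios $z_i^{k+1}/z_i^k$.

The outcome is Theorem \ref{thm:convergence}. Its proof consists of two short consequences of convexity (Section \ref{sec:problem}), one induction on the Newton iterates (Proposition \ref{prop:step}), and the argument just described. We never compare the truncated scheme with the exact one, we do not use analyticity, and we rely on none of the results cited above. As in \cite{Pi22}, the bound on $\tau$ depends only on an upper bound for $F(z^0)$. The restriction on $\epsilon$ disappears.

The statement in \cite{Pi22} needs one correction. A coordinate that vanishes initially vanishes forever, so the limit can only be optimal on the support of $z^0$ (Remark \ref{rem:zeros}). We prove convergence from every initial point allowed there, and optimality on that support. This gives a D-optimal design exactly when the support of $z^0$ carries one, and in particular whenever $z^0$ has no zero entries, as in all the experiments of \cite{Pi22}.

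\section{The design optimization problem}\label{sec:problem}
\subsection{Unconstrained formulation and optimality conditions}
We denote by $|\cdot|$ and $\langle\cdot\,;\cdot\rangle$ the Euclidean norm and scalar product, and we set $\Sqm{z}:=(z_1^2,\dots,z_M^2)$ and $\supp z:=\{i:z_i\neq0\}$. Following \cite{Pi22}, let
$$E(w):=-\frac1N\log\det G(w)+\sum_{i=1}^M w_i,\qquad F(z):=E(\Sqm{z}),$$
with $E(w):=+\infty$ if $G(w)$ is not positive definite. Since $G$ is linear and $-\log\det$ is convex, $E$ is smooth and convex on the open convex subset of $\reals^M$ where it is finite. Hence $F$ is smooth on the open set $\Dom F:=\{F<+\infty\}$, and there
\begin{equation}\label{eq:h}
\partial_iF(z)=z_i\,h_i(z),\qquad\text{where } h_i(z):=2\,\partial_iE(\Sqm{z}).
\end{equation}

For a probability vector $w$ and $t>0$ we have
$$E(tw)=-\frac1N\log\det G(w)+(t-\log t).$$
The last term is minimal only at $t=1$. Therefore the minimizers of $E$ on $\realspos^M$ are the D-optimal designs, and the same holds among the vectors supported in a set $S$, provided $E$ is finite at one of them. The formula also shows that $F(z)\to+\infty$ as $|z|\to\infty$, because $\det G$ is bounded on probability vectors. As $F:\reals^M\to(-\infty,+\infty]$ is continuous, its sublevel sets $\{F\leq c\}$, $c\in\reals$, are compact.

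\begin{proposition}[Optimality conditions]\label{prop:kkt}
Let $z^*\in\Dom F$ be supported in $S$, and assume that
\begin{equation}\label{eq:kkt}
h_i(z^*)\geq0\quad\text{and}\quad z_i^*\,h_i(z^*)=0\qquad\text{for all }i\in S.
\end{equation}
Then $z^*$ minimizes $F$ among the vectors supported in $S$, and $w^*:=\Sqm{z^*}$ is D-optimal on $S$.
\end{proposition}
\begin{proof}
For $w\in\realspos^M$ supported in $S$, convexity gives
\[E(w)-E(w^*)\geq\frac12\sum_{i\in S}h_i(z^*)(w_i-w_i^*)=\frac12\sum_{i\in S}h_i(z^*)\,w_i\geq0.\qedhere\]
\end{proof}

\subsection{Relative entropy}
Given $z^*\in\Dom F$, consider its open convex neighborhood $O:=\{z: z_iz_i^*>0\text{ for all }i\in\supp z^*\}$ and the function
$$H(z):=|z|^2-|z^*|^2-2\sum_{i\in\supp z^*}(z_i^*)^2\log\frac{z_i}{z_i^*},\qquad z\in O.$$
This is the relative entropy of $\Sqm{z^*}$ with respect to $\Sqm{z}$. We call it the \emph{entropy centered at $z^*$}. It is smooth and convex on $O$, with $H(z^*)=0$ and $\nabla H(z^*)=0$.

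\begin{proposition}[Entropy inequalities]\label{prop:entropy}
For all $z\in O\cap\Dom F$,
\begin{align}
H(z)&\geq|z-z^*|^2,\label{eq:Hlower}\\
\langle\nabla H(z);\nabla F(z)\rangle&\geq4\,\big(F(z)-F(z^*)\big).\label{eq:HF}
\end{align}
\end{proposition}
\begin{proof}
From $\log t\leq t-1$ we get $H(z)\geq|z|^2-|z^*|^2-2\langle z^*;z-z^*\rangle=|z-z^*|^2$. Next, let $w:=\Sqm{z}$ and $w^*:=\Sqm{z^*}$. Then $z_i\,\partial_iH(z)=2(w_i-w_i^*)$ for every $i$. By \eqref{eq:h} and the convexity of $E$,
\[\langle\nabla H(z);\nabla F(z)\rangle=4\langle w-w^*;\nabla E(w)\rangle\geq4\,\big(E(w)-E(w^*)\big).\qedhere\]
\end{proof}

\section{The log-determinant gradient flow algorithm}
\subsection{From the flow to the algorithm}
We begin with the long-time behavior of the flow (compare \cite[Theorem 2]{Pi22} and \cite{AlBoBr04}). This result is not used later, but its proof is the model for the discrete one.

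\begin{theorem}[Convergence of the flow]\label{thm:flow}
For $z^0\in\Dom F$, the solution of $\dot z=-\nabla F(z)$, $z(0)=z^0$, exists for all $t\geq0$ and converges to a point $z^*$ such that $\Sqm{z^*}$ is D-optimal on $\supp z^0$.
\end{theorem}
\begin{proof}
Since $F(z(t))$ is non-increasing, the solution stays in a compact subset of $\Dom F$. So it is global and has a cluster point $z^*$ as $t\to\infty$, with $F(z(t))\geq F(z^*)$. By \eqref{eq:h},
\begin{equation}\label{eq:exp}
z_i(t)=z_i^0\exp\Big(-\int_0^th_i(z(s))\,ds\Big).
\end{equation}
Hence signs are preserved, and the entropy $H$ centered at $z^*$ is defined along the trajectory. By \eqref{eq:HF}, $H(z(t))$ is non-increasing. It tends to $0$ along a sequence of times, so it tends to $0$, and $z(t)\to z^*$ by \eqref{eq:Hlower}. For $i\in\supp z^0$, formula \eqref{eq:exp} gives $|z_i(t)|\to\infty$ if $h_i(z^*)<0$, which is impossible, and $z_i^*=0$ if $h_i(z^*)>0$. Thus Proposition \ref{prop:kkt} applies.
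\end{proof}

A backward Euler step from $z$ asks for a solution $y$ of
\begin{equation}\label{eq:euler}
R(y):=y-z+\tau\nabla F(y)=0.
\end{equation}
Newton's method for \eqref{eq:euler} starts at $y^0:=z$ and passes from $y=y^r$ to $y'=y^{r+1}$ by solving $(\Id+\tau\Hess F(y))(y'-y)=-R(y)$, that is,
\begin{equation}\label{eq:newton}
y'-z+\tau\big[\nabla F(y)+\Hess F(y)(y'-y)\big]=0.
\end{equation}
We write $y^\infty$ for the limit of these iterates. The stopping criterion of \cite{Pi22} is
\begin{equation}\label{eq:test}
|R_i(y^r)|\leq\tau\epsilon\,|y^r_i-z_i|\quad\text{and}\quad\sign y_i^r=\sign z_i\qquad\text{for all }i.
\end{equation}

\begin{algorithm}[ht]
\caption{The backward Euler--Newton scheme of \cite{Pi22}}\label{algo}
\begin{algorithmic}
\State Input $z^0\in\Dom F$, $\tau>0$, $\epsilon>0$
\For{$k=0,1,2,\dots$}
\State Compute $y^1,y^2,\dots$ by \eqref{eq:newton}, with $y^0=z=z^k$
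\State Let $r_k$ be the first $r\geq1$ satisfying \eqref{eq:test}, or $\infty$ if there is none
\State Set $z^{k+1}:=y^{r_k}$
\EndFor
\end{algorithmic}
\end{algorithm}

The map $z^k\mapsto z^{k+1}$ of Algorithm \ref{algo} is the map $\Psi_\epsilon(\cdot\,;\tau)$ of \cite[Theorem 4]{Pi22}. Excluding $r=0$ changes nothing, since $y^0$ satisfies \eqref{eq:test} only if $\nabla F(z)=0$, and then all the $y^r$ equal $z$. The convention $r_k=\infty$ covers a case left undefined in \cite{Pi22}; see also Remark \ref{rem:stopping}.

\subsection{Convergence analysis for Algorithm \ref{algo}}
All that we need to know about Newton's method is contained in the next statement.

\begin{proposition}[Estimates for one time step]\label{prop:step}
Let $\min F<c<+\infty$. There is $\tau^*>0$, depending only on $c$, with the following property. If $0<\tau\leq\tau^*$ and $F(z)\leq c$, then the Newton iterates are well defined and converge to a solution of \eqref{eq:euler}. Moreover, every $y=y^r$ with $1\leq r\leq\infty$ satisfies
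\begin{equation}\label{eq:descent}
|y-z|^2+|y-z+\tau\nabla F(y)|\leq F(z)-F(y),
\end{equation}
and for every $i$ there is $q_i\in[1/2,2]$ such that
\begin{equation}\label{eq:ratio}
y_i=q_iz_i,\qquad\big|(1+\tau h_i(z))\,q_i-1\big|\leq|y-z|.
\end{equation}
\end{proposition}
\begin{proof}
Choose $\rho\in(0,1]$ such that the closed $\rho$-neighborhood $U$ of $\{F\leq c\}$ lies in $\Dom F$. Let $L\geq1$ be a bound, on the compact set $U$, for all the $|h_i|$ and $|\nabla h_i|$ and for the operator norms of the first three derivatives of $F$. Set $\tau^*:=\rho/(25L)$ and
$$\kappa:=\tau L\leq\frac1{25},\qquad p:=\tau\nabla F(z),\qquad a:=|p|\leq\frac{\rho}{25}.$$
The closed ball with center $z$ and radius $2a$ lies in $U$, and all the estimates below take place in it.

Call $y$ \emph{admissible} if $|y-z|\leq2a$ and $y_i=q_iz_i$ with $q_i\in[1/2,2]$ for all $i$. The point $y^0=z$ is admissible. We show that, if $y$ is admissible, then the next iterate $y'$ exists, is admissible, and satisfies \eqref{eq:descent} and \eqref{eq:ratio}. By induction, this settles all finite $r$.

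\smallskip
\emph{Step 1: $y'$ is close to $z-p$.}
The iterate $y'$ exists because $\|\tau\Hess F(y)\|\leq\kappa<1$. By \eqref{eq:newton},
$$|y'-z+p|\leq\kappa|y-z|+\kappa|y'-y|\leq\kappa\,(4a+|y'-z|).$$
Hence $(1-\kappa)|y'-z|\leq(1+4\kappa)a$, and therefore
\begin{equation}\label{eq:close}
|y'-z|\leq2a,\qquad|y'-y|\leq4a,\qquad|y'-z+p|\leq6\kappa a\leq a/4.
\end{equation}

\emph{Step 2: proof of \eqref{eq:descent}.}
Taylor's formula for $\nabla F$ at $y$, together with \eqref{eq:newton}, gives
\begin{equation}\label{eq:residual}
|R(y')|\leq\frac\kappa2\,|y'-y|^2\leq a^2.
\end{equation}
So $|y'-z|^2+|R(y')|\leq5a^2$. On the other hand, Taylor's formula for $F$ at $z$, \eqref{eq:close} and $\tau\leq1/25$ give
$$F(z)-F(y')\geq\frac{\langle p;z-y'\rangle}{\tau}-2La^2\geq\Big(\frac34-2\kappa\Big)\frac{a^2}{\tau}\geq5a^2.$$

\emph{Step 3: proof of \eqref{eq:ratio}.}
By \eqref{eq:h}, the $i$-th row of \eqref{eq:newton} reads
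$$(1+\tau h_i(y))\,y_i'=z_i-\tau y_i\langle\nabla h_i(y);y'-y\rangle.$$
Thus $y_i'=q_i'z_i$, where
$$q_i':=\frac{1-\tau q_i\langle\nabla h_i(y);y'-y\rangle}{1+\tau h_i(y)}.$$
The numerator is within $8\kappa a\leq\kappa$ of $1$, and the denominator is within $\kappa$ of $1$. Hence $q_i'\in[1/2,2]$, and $y'$ is admissible. Since $\tau|h_i(y)-h_i(z)|\leq2\kappa a$, we also get
$$\big|(1+\tau h_i(z))\,q_i'-1\big|\leq8\kappa a+4\kappa a\leq\frac34a\leq|y'-z|,$$
where the last inequality follows from \eqref{eq:close}.

\smallskip
\emph{Step 4: the case $r=\infty$.}
Let $d_r:=|y^{r+1}-y^r|\leq4a\leq1$. The Newton equation and \eqref{eq:residual} give $(1-\kappa)d_{r+1}\leq|R(y^{r+1})|\leq\kappa d_r^2/2$, so $d_{r+1}\leq d_r/2$. Hence $y^r$ converges to a zero of $R$. Both \eqref{eq:descent} and \eqref{eq:ratio} pass to the limit, the latter because $[1/2,2]$ is compact.
\end{proof}

We come to the main result.

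\begin{theorem}[Convergence of Algorithm \ref{algo}]\label{thm:convergence}
Let $\min F<c<+\infty$, and let $\tau^*$ be as in Proposition \ref{prop:step}. For every $0<\tau\leq\tau^*$, every $\epsilon>0$ and every $z^0$ with $F(z^0)\leq c$, the following hold.
\begin{enumerate}[i)]
\item The sequence $\{z^k\}$ of Algorithm \ref{algo} is well defined and converges to a point $z^*$.
\item The vector $w^*:=\Sqm{z^*}$ is D-optimal on $\supp z^0$. In particular, if $z^0$ has no zero entries, or more generally if $\supp z^0$ contains the support of some D-optimal design, then $z^*\in\argmin F$ and $w^*$ is a D-optimal design.
\end{enumerate}
The same is true for any other choice of the numbers $r_k\in\{1,2,\dots\}\cup\{\infty\}$.
\end{theorem}
\begin{proof}
By \eqref{eq:descent} and induction, $F(z^k)$ is non-increasing and Proposition \ref{prop:step} applies at every time step. Let $z^*$ be a cluster point of $\{z^k\}$ in the compact set $\{F\leq c\}$. Then
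$$f_k:=F(z^k)-F(z^*)\downarrow0.$$
By \eqref{eq:ratio} we have $\sign z^k_i=\sign z^0_i$ for all $k$ and $i$. Hence $\supp z^*\subseteq\supp z^0$, and all the iterates lie in the domain $O$ of the entropy $H$ centered at $z^*$.

\smallskip
\emph{Step 1: convergence.}
Since $\nabla H(z^*)=0$, there is $\delta>0$ such that $z\in O$ and $|\nabla H(z)|\leq1$ whenever $|z-z^*|\leq2\delta$. Set
$$\Lambda_k:=H(z^k)+f_k,$$
and suppose that $\Lambda_k\leq\delta^2$ for some $k$. Then $|z^k-z^*|\leq\delta$ by \eqref{eq:Hlower}, and $|z^{k+1}-z^k|^2\leq f_k\leq\delta^2$ by \eqref{eq:descent}. Hence $|\nabla H(z^{k+1})|\leq1$. Again by \eqref{eq:descent},
$$z^{k+1}-z^k=-\tau\nabla F(z^{k+1})+e^k,\qquad|e^k|\leq f_k-f_{k+1}.$$
The convexity of $H$ and \eqref{eq:HF} now give
$$H(z^{k+1})-H(z^k)\leq\langle\nabla H(z^{k+1});z^{k+1}-z^k\rangle\leq-4\tau f_{k+1}+f_k-f_{k+1}.$$
We have proved that
\begin{equation}\label{eq:lyapunov}
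\Lambda_k\leq\delta^2\quad\Longrightarrow\quad\Lambda_{k+1}\leq\Lambda_k-4\tau f_{k+1}\leq\Lambda_k.
\end{equation}
Along a subsequence converging to $z^*$ we have $\Lambda_k\to0$. By \eqref{eq:lyapunov}, the sequence $\Lambda_k$ is then eventually non-increasing, so it tends to $0$. By \eqref{eq:Hlower}, $z^k\to z^*$.

\smallskip
\emph{Step 2: optimality.}
Let $i\in\supp z^0$. Then $z_i^k\neq0$ for all $k$. Dividing the inequality in \eqref{eq:ratio} by $q_i\geq1/2$, we obtain
$$0<\frac{z_i^k}{z_i^{k+1}}\longrightarrow1+\tau h_i(z^*)\qquad\text{as }k\to\infty.$$
If this limit were less than $1$, then $|z_i^k|$ would grow geometrically. So $h_i(z^*)\geq0$. If $z_i^*\neq0$, the limit equals $1$, so $h_i(z^*)=0$. This is \eqref{eq:kkt} with $S=\supp z^0$, and Proposition \ref{prop:kkt} concludes the proof.
\end{proof}

Step 2 is a ratio form of the observation, already present in \cite{Pi22}, that a positive weight cannot tend to zero while the corresponding derivative of $E$ stays negative.

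\begin{remark}\label{rem:zeros}
Apart from $F(z^0)<c$, the only hypothesis on $z^0$ in \cite[Theorem 4]{Pi22} is $\nabla F(z^0)\neq0$. This does not imply optimality on all of $X$. Take $X=\{1,2\}$, $N=1$ and $\phi_1(x)=x$. Then $G(w)=w_1+4w_2$, and the only D-optimal design is $(0,1)$. At $z^0=(2,0)$ we have $\nabla F(z^0)=(3,0)\neq0$. But on the axis $z_2=0$ the derivative $\partial_2F$ vanishes and $\Hess F$ is diagonal, so no iterate leaves this axis, whatever $\tau$ and $\epsilon$ are. In general, since $\supp z^*\subseteq\supp z^0$, the support condition in Theorem \ref{thm:convergence} ii) is necessary as well as sufficient.
\end{remark}

\begin{remark}\label{rem:stopping}
The choice $r_k\equiv\infty$ is the exact backward Euler scheme, so the consistency theorem \cite[Theorem 3]{Pi22}, with the same correction, is a special case. The choice $r_k\equiv1$ is the linearly implicit scheme
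$$z^{k+1}=z^k-\tau\big(\Id+\tau\Hess F(z^k)\big)^{-1}\nabla F(z^k).$$
The sign condition in \eqref{eq:test} holds automatically, by \eqref{eq:ratio}. The other condition is met after finitely many iterations whenever $y_i^\infty\neq z_i$ for all $i\in\supp z$. In any case, the number of Newton iterations may be capped without affecting the theorem.
\end{remark}

\begin{remark}
To prove that $z^k$ converges to a minimizer of $F$ on the support of $z^0$, we only used that $E$ is convex and of class $C^3$ on an open convex domain, and that $F$ has compact sublevel sets. That conclusion therefore also holds for the regularized energies $E_\eta$ of \cite[Subsection 2.3]{Pi22}.
\end{remark}

Two rates of convergence follow from the same estimates. We do not address the separate estimate in \cite{Pi22} for {\L}ojasiewicz exponents smaller than $1/2$.

\begin{proposition}[Rates of convergence]\label{prop:rate}
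In the setting of Theorem \ref{thm:convergence} we have $F(z^k)-F(z^*)=o(1/k)$. If moreover the smallest eigenvalue $\lambda$ of $\Hess F(z^*)$ is positive, then
$$|z^{k+1}-z^*|\leq\Big(\frac1{1+\tau\lambda}+o(1)\Big)\,|z^k-z^*|.$$
\end{proposition}
\begin{proof}
Summing \eqref{eq:lyapunov} over large $k$ gives $\sum_kf_k<\infty$. Since $f_k$ is non-increasing, $kf_k\to0$. For the second claim let $u^k:=z^k-z^*$. By \eqref{eq:h} and \eqref{eq:kkt} we have $\nabla F(z^*)=0$, so $f_k=O(|u^k|^2)$. The first term of \eqref{eq:descent} then gives $u^{k+1}=O(|u^k|)$, and the second gives
\[\big(\Id+\tau\Hess F(z^*)\big)\,u^{k+1}=u^k+O(|u^k|^2).\qedhere\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AbMaAn05}
P.-A. Absil, R.~Mahony, and B.~Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM J. Optim.}, 16:531--547, 2005.

\bibitem{AlBoBr04}
F.~Alvarez, J.~Bolte, and O.~Brahic.
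Hessian Riemannian gradient flows in convex programming.
\emph{SIAM J. Control Optim.}, 43:477--501, 2004.

\bibitem{BhMiMa26}
A.~Bhaya, H.~Mirandola, and C.~Mayrink Verdun.
Geodesic methods for constraint-preserving optimization via parametrization-induced geometry.
arXiv:2612.13456, 2026.

\bibitem{ChSo26}
H.~Chen and A.~M.-C. So.
On the iterate convergence of Bregman projected gradient method.
arXiv:2608.05035, 2026.

\bibitem{Ho22}
W.~E. Hong.
Convergence problems in nonlocal dynamics with nonlinearity.
arXiv:2205.09213, 2022.

\bibitem{IuSvTe94}
A.~N. Iusem, B.~F. Svaiter, and M.~Teboulle.
Entropy-like proximal methods in convex programming.
\emph{Math. Oper. Res.}, 19:790--814, 1994.

\bibitem{KiWo60}
J.~Kiefer and J.~Wolfowitz.
The equivalence of two extremum problems.
\emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem{LoAk83}
V.~Losert and E.~Akin.
Dynamics of games and genes: discrete versus continuous time.
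\emph{J. Math. Biol.}, 17:241--251, 1983.

\bibitem{MePi10}
B.~Merlet and M.~Pierre.
Convergence to equilibrium for the backward Euler scheme and applications.
\emph{Commun. Pure Appl. Anal.}, 9:685--702, 2010.

\bibitem{Pi22}
F.~Piazzon.
Computing optimal experimental designs on finite sets by log-determinant gradient flow.
arXiv:2201.03042, 2022.

\bibitem{PiFaPu23}
F.~Piazzon, E.~Facca, and M.~Putti.
Computing the $L^1$ optimal transport density: a FEM approach.
arXiv:2304.14047, 2023.

\bibitem{Pu93}
F.~Pukelsheim.
\emph{Optimal Design of Experiments}.
Wiley, New York, 1993.

\bibitem{SiTiTo78}
S.~D. Silvey, D.~M. Titterington, and B.~Torsney.
An algorithm for optimal designs on a finite design space.
\emph{Comm. Statist. Theory Methods}, 7:1379--1389, 1978.

\bibitem{Te97}
M.~Teboulle.
Convergence of proximal-like algorithms.
\emph{SIAM J. Optim.}, 7:1069--1083, 1997.

\bibitem{Yu10}
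Y.~Yu.
Monotonic convergence of a general algorithm for computing optimal designs.
\emph{Ann. Statist.}, 38:1593--1606, 2010.

\end{thebibliography}
\end{document}
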